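\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\info}{\mathbf{I}}
\newcommand{\regret}{\bar{R}}
\newtheorem{prop}{Proposition}

\begin{document}

\title{A Short Proof of Consistency in the Assistive Multi-Armed Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an assistive multi-armed bandit, a human sees the rewards and requests arms, while a robot sees only the requests and decides what to pull. Chan, Hadfield-Menell, Srinivasa and Dragan sketched a proof that the robot can make any noisily greedy human consistent. We give a complete proof in two paragraphs. Our robot explores, and reconsiders its choice of arm, only when the round number is a perfect square. Its analysis needs just the ordinary strong law of large numbers and the convergence of $\sum 1/n^2$, and it gives almost sure consistency for all rewards with finite means. The same argument extends to humans whose preference for the greedy arm fades, up to a threshold that we show is exact. We also derive the accompanying mutual-information bound from one use of Jensen's inequality.
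\end{abstract}

\section{Introduction}

\emph{Assisting a learner} means acting for someone who is still finding out what they like. Chan et al.~\cite{chan} modeled this as a bandit problem in which the human holds the information and the robot holds the controls. Later work has considered several humans~\cite{fickinger}, risk-averse humans~\cite{koller} and online assistance games~\cite{anan}. A related line studies what a passive observer can infer from a learner's choices~\cite{guo,sadek,petriconi}.

The central positive result of~\cite{chan}, which we take as its main theorem, is its Proposition~2: if the human favors the arm with the best sample mean, then some robot drives the team's average regret to zero. The proof there is a sketch. Following the forced sampling idea of Robbins~\cite{robbins}, it reserves a sparse set of rounds for each arm, and in every other round it pulls the arm requested most so far.

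The sketch observes that the sample means converge. This shows that the \emph{human} finds the best arm, but the \emph{robot} must find it too. The requests are neither independent nor identically distributed, since each can affect the later pulls and so the later requests. The routine repair is to add a strong law for martingales, or a martingale concentration inequality with the Borel--Cantelli lemma. We know of no later proof of the theorem, so this repaired sketch is our point of comparison. The closest later result we know is~\cite[Prop.~5]{sadek}, a high-probability guarantee for reward estimates built from the action frequencies of a Boltzmann learner.

We keep the plan of~\cite{chan} and change the robot so that neither repair is needed. \emph{A robot that counts requests only in square rounds needs its counts to be right only in square rounds, and there the variances are summable.} The squares are also sparse enough to carry all of the exploration. Summing variances along the squares is the opening move in Rajchman's proof of the strong law~\cite[Sec.~5.1]{chung}. Our robot needs no more of that proof.

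This paper provides: 1) a short, complete proof of the consistency theorem, with convergence in probability improved to almost sure convergence; 2) the exact rate at which the human's greediness may fade, and a treatment of tied best arms; and 3) a direct proof of the necessary condition in~\cite[Prop.~6]{chan}. The first item does not depend on the other two.

\section{A Family of Greedy Learners}

\subsection{The Assistive Multi-Armed Bandit}

There are $N\ge2$ arms. A parameter $\theta$, drawn from a prior, gives each arm $k$ a reward distribution with finite mean $\mu_k$. We condition on $\theta$ unless we say otherwise. As in~\cite{chan}, $j^*$ denotes the best arm and $\mu^*$ its mean. Section~\ref{sec:ties} allows several best arms. Round $t$ has three steps:
\begin{enumerate}
\item The human $H$ requests an arm $h_t$, based on past pulls and rewards.
\item The robot $A$ pulls an arm $a_t$, based on $h_1,\dots,h_t$ and its own past pulls.
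\item $H$ sees $a_t$ and a reward from that arm.
\end{enumerate}
As usual, we draw an i.i.d.\ sequence of rewards for each arm in advance, and the $m$th pull of the arm reveals the $m$th term. The regret is
\[
\regret(t)=\sum_{s\le t}(\mu^*-\mu_{a_s}),
\]
and the team $A\circ H$ is \emph{consistent} if $\regret(t)/t\to0$. We write $\Delta=\max_k(\mu^*-\mu_k)$.

The one theorem our main proof quotes is the strong law of large numbers: averages of i.i.d.\ variables with a finite mean converge to that mean almost surely~\cite[Sec.~5.4]{chung}.

\subsection{Noisily Greedy Humans}

Let $p_t(k)$ be the probability that $h_t=k$, given everything that happened before round $t$. The intended and observed request rates are
\[
\bar p_t(k)=\frac1t\sum_{s\le t}p_s(k),\qquad
\hat f_t(k)=\frac1t\sum_{s\le t}\ind[h_s=k].
\]
In~\cite{chan}, a human is \emph{noisily greedy} if the arm with the highest sample mean is chosen ``strictly most often.'' We need this only in the long run: almost surely, if the sample means converge and arm $j$ has the strictly highest limit, then
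\begin{equation}\label{eq:greedy}
\liminf_{t\to\infty}\big(\bar p_t(j)-\bar p_t(k)\big)>0
\quad\text{for all }k\ne j.
\end{equation}
For example, a softmax of the sample means at a fixed temperature is noisily greedy, because $p_t$ then converges to a distribution whose unique mode is $j$.

\subsection{Humans with a Margin}

The \emph{leader} $\ell_t$ is the arm with the highest sample mean before round $t$. Unpulled arms get a fixed default value, and ties are broken in a fixed order. We say that $H$ has \emph{margins} $\delta_1,\delta_2,\dots$ if, after every history,
\[
p_t(\ell_t)\ge p_t(k)+\delta_t\quad\text{for all }k\ne\ell_t.
\]
A constant margin $\delta>0$ implies \eqref{eq:greedy}, since $j$ is the leader in all but finitely many rounds. This covers greedy and $\epsilon$-greedy humans, and it lets the noise depend on the history in any way. Section~\ref{sec:margin} treats margins that shrink to zero.

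\section{Theoretical Results}

\subsection{Consistency from Square Rounds}

Our robot keeps a \emph{favorite} arm and follows two rules:
\begin{itemize}
\item In round $t=n^2$, it makes a most requested arm so far its favorite, and pulls arm $1+(n\bmod N)$.
\item In every other round, it pulls its favorite.
\end{itemize}
It needs no knowledge of the prior or of the human's policy.

\begin{prop}\label{prop:main}
With this robot, $A\circ H$ is consistent for every noisily greedy $H$. Indeed, there is an almost surely finite random time $\tau$ such that $\regret(t)\le\Delta(\tau+\sqrt t\,)$ for all $t$.
\end{prop}

\begin{proof}
Every arm is pulled infinitely often. By the strong law, the sample means converge almost surely to the true means, so \eqref{eq:greedy} holds with $j=j^*$.

For any arm $k$, the error $e_t(k)=\hat f_t(k)-\bar p_t(k)$ is the average of the $t$ terms $\ind[h_s=k]-p_s(k)$. Each lies in $[-1,1]$ and has mean zero given the earlier ones. The cross terms in the square therefore have mean zero, so $\E[e_t(k)^2]\le1/t$ and
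\begin{equation}\label{eq:key}
\E\sum_{n\ge1}e_{n^2}(k)^2\le\sum_{n\ge1}\frac1{n^2}<\infty .
\end{equation}
The series on the left is thus almost surely finite, so $e_{n^2}(k)\to0$. By \eqref{eq:greedy}, the favorite is $j^*$ from some round $\tau$ on. After that, only square rounds incur regret.
\end{proof}

Since $0\le\regret(t)/t\le\Delta$, we also get $\E[\regret(t)]/t\to0$. This remains true on average over the prior whenever $\Delta$ is integrable.

One could instead read ``strictly most often'' as a promise about realized counts, replacing \eqref{eq:greedy} by $\hat f_t(j)>\hat f_t(k)$ for all large $t$. Proposition~\ref{prop:main} holds under that reading too, and \eqref{eq:key} is then unnecessary.

\subsection{The Reach of the Theorem}

\subsubsection{Squared margins decide whether assistance is possible}
\label{sec:margin}

A third reading asks only that the leader be the most likely request in each round, by however little. Under that reading the theorem is false, so a quantitative condition such as \eqref{eq:greedy} is needed. Our proof extends to every sequence of margins for which the theorem is true.

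\begin{prop}\label{prop:margin}
Fix $\delta_1,\delta_2,\ldots\in(0,1)$.
\begin{enumerate}
\item[(a)] If $\sum_t\delta_t^2=\infty$, then one robot achieves the conclusion of Proposition~\ref{prop:main} for every $H$ with these margins.
\item[(b)] If $\sum_t\delta_t^2<\infty$, then there are a two-armed bandit and an $H$ with these margins for which no robot is consistent, even in probability.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Let $V_t=\sum_{s\le t}\delta_s^2$, and let $t_n$ be the first round with $V_t\ge n^2$. As $\delta_s<1$, the $t_n$ are distinct and $t_n\ge n^2$. In $\hat f_t$ and $\bar p_t$, give round $s$ the weight $\delta_s/V_t$ in place of $1/t$. The robot uses round $t_n$ in place of $n^2$, and picks its favorite by maximizing the weighted $\hat f_{t_n}$.

By the strong law the leader is eventually $j^*$. Since $V_t\to\infty$, the limit inferior in \eqref{eq:greedy} is at least $1$. Also $\E[e_t(k)^2]\le\sum_{s\le t}\delta_s^2/V_t^2=1/V_t$, so \eqref{eq:key} holds along $t_n$. The proof ends as before.

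(b) Let the rewards be deterministic, either $(1,0)$ or $(0,1)$ with equal prior probability. Let $H$ request the leader with probability $(1+\delta_t)/2$. Fix the robot's internal randomness, and let $P$ and $Q$ be the laws of $x=(h_1,\dots,h_t)$ under the two parameters.

Under either parameter, the earlier requests determine the pulls, the rewards and the leader. Given the same earlier requests, the two conditional laws of $h_s$ are therefore equal or swapped, so $\sum_{h_s}\sqrt{P(h_s\mid\cdot)\,Q(h_s\mid\cdot)}\ge\sqrt{1-\delta_s^2}$. Put $c=\prod_{s\ge1}(1-\delta_s^2)>0$. Summing out $h_t,\dots,h_1$ in turn, and then applying Cauchy--Schwarz to $PQ=\min(P,Q)\max(P,Q)$, gives
\[
c\le\Big(\sum_x\sqrt{P(x)Q(x)}\Big)^2\le2\sum_x\min\big(P(x),Q(x)\big).
\]
The pull $a_t$ is a function of $x$, and it is wrong under one of the two parameters. Its probability of error under the prior is thus at least $\frac12\sum_x\min(P(x),Q(x))\ge c/4$. Averaging over the robot's randomness gives $\E[\regret(t)/t]\ge c/4$. As $\regret(t)/t\le1$, it cannot tend to zero in probability.
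\end{proof}

For instance, margins $1/\sqrt{t+1}$ always allow assistance, and margins $1/(t+1)$ do not. Both halves adapt classical ideas. Part (a) weights votes by their reliability, as in~\cite{nitzan,berend}. Part (b) combines Kakutani's product computation~\cite{kakutani} with Le Cam's two-point bound~\cite{lecam}.

\subsubsection{Tied best arms can be handled by short polls}
\label{sec:ties}

The notation of~\cite{chan} presumes a single best arm. If there are several, they may take turns as leader and split their requests, and then a margin in each round gives no direct control of the running counts. The remedy is to count over a window so short that the leader is unlikely to change within it.

For this extension only, we quote the Kolmogorov--Rogozin inequality~\cite{rogozin}. If $S_m$ is a sum of $m$ i.i.d.\ nonconstant variables, then any interval of length $L\ge1$ contains $S_m$ with probability at most $CL/\sqrt m$, where $C$ depends only on their distribution.

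\begin{prop}\label{prop:ties}
There is a robot such that $\E[\regret(t)]/t\to0$ for every $H$ with a constant margin $\delta>0$ and every $\theta$, however many arms are best.
\end{prop}

\begin{proof}
In phase $n$, the robot pulls arm $1+(n\bmod N)$ once. It then pulls arm $1$ for a stretch of $n^3+n$ rounds, the last $n$ of which form the \emph{poll}. Finally, it pulls the poll's most requested arm for $n^4$ rounds. By the strong law the sample means converge, so from some round on the leader is always a best arm.

We claim that, with probability tending to one, the leader does not change during the poll. Condition on the history before the stretch. The sample means of arms $2,\dots,N$ are frozen throughout it. Let $c_n$ be the largest of them, and let $W$ be the running sum of $r-c_n$ over all rewards $r$ seen from arm $1$. The sign of $W$ determines the leader.

If arm $1$ has constant rewards, this sign does not change during the poll. Otherwise, the quoted inequality with $m=n^3$ shows that $|W|\le n^{5/4}$ at the start of the poll with probability $O(n^{-1/4})$. By Markov's inequality, the sum of $|r-c_n|$ over the poll exceeds $n^{5/4}$ with probability at most $(\E|r|+|c_n|)\,n^{-1/4}$. Outside these two events the sign is constant. Since $c_n$ converges almost surely, bounded convergence gives the claim.

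The variance bound used for \eqref{eq:key} also applies to the $n$ rounds of the poll. So, with probability at least $1-4N/(\delta^2n)$, every arm's observed rate in the poll differs from its intended rate by less than $\delta/2$. A leader that does not change then wins the poll. Phase $n$ therefore has expected regret $O(n^3)+o(n^4)$. The first $n$ phases cost $o(n^5)$ in expectation, while phase $n$ begins after $\Theta(n^5)$ rounds.
\end{proof}

\subsection{Good Performance Requires Communication}

The necessary condition in~\cite[Prop.~6]{chan} says that an accurate robot must have received informative requests. It is proved there with Fano's inequality and data processing. That proof tacitly uses a uniform distribution in its entropy step and conditional independence in its data-processing step, so we state both. Here $\theta$ is random and logarithms are in base $2$.

\begin{prop}\label{prop:info}
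Let $x=(h_1,\dots,h_t)$. Suppose that $j^*$ or $a_t$ is uniformly distributed, and that the two are independent given $x$, as they are for any deterministic robot. If $\Pr(a_t\ne j^*)\le\eta$, then the mutual information satisfies
\[
\info(j^*;x)\ge(1-\eta)\log N-1 .
\]
\end{prop}

\begin{proof}
Let $\pi$ be the law of $j^*$, and let $q(\cdot\mid x)$ be its law given $x$, which is also its law given $(x,a_t)$. By Jensen's inequality,
\begin{align*}
&\Pr(a_t=j^*)\log N-\info(j^*;x)
=\E\log\frac{\pi(j^*)\,N^{\ind[a_t=j^*]}}{q(j^*\mid x)}\\
&\qquad\le\log\E\sum_j\pi(j)\,N^{\ind[a_t=j]}\\
&\qquad=\log\big(1+(N-1)\,\E[\pi(a_t)]\big).
\end{align*}
Either uniformity assumption gives $\E[\pi(a_t)]=1/N$, so the last expression is less than $1$.
\end{proof}

This is the known variational approach to mutual information~\cite{barber}, written out for the present setting, and we claim no novelty for the method. Related short proofs of Fano-type bounds appear in~\cite{gms}.

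\section{Discussion}

\subsection{Summary}
We proved the consistency theorem of~\cite{chan} with a robot that explores and recounts in the same rounds. One explicit schedule replaces the $N$ disjoint exploration sequences. The one-line estimate \eqref{eq:key} replaces the limit theorem for dependent requests, and nothing has to be shown about the counts between squares. The conclusion holds almost surely and assumes only finite means.

\subsection{Limitations and Future Work}

\subsubsection{Extent of the simplification}
The strategy of exploring sparsely and following the most common request is due to Chan et al. Their sketch is about as long as our proof, because it leaves out the analysis of the requests. Our gain is over that sketch once completed, and it lies in the tools required.

\subsubsection{Rates}
The time $\tau$ in Proposition~\ref{prop:main} is random, and we do not bound its expectation. Our pathwise bound therefore gives no rate for the expected regret. A rate would call for tail assumptions on the rewards and a finite-time version of \eqref{eq:greedy}.

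\end{document}
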